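# The Minimax Exponent for a Smooth Time-Varying Coefficient Among Many Rough Ones Under a Hölder Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of one coefficient in the longitudinal model $Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_i(t_{ij})$. This coefficient has Hölder smoothness $s$, and the other $k$ coefficients have smoothness $a\le1$. The design density and the matrix $E(X(t)X^T(t))$ are nondegenerate and have smoothness $\alpha\le 1$. Visit times are independent, and the correlation within subjects is unrestricted. Let

$$\rho_*=\min_{j\ge0}\ \frac{j+1}{2+1/s+(1+\gamma+\cdots+\gamma^{j-1})/(a+\alpha)},\qquad \gamma=(1-\alpha/a)_+,$$

and let $J_*$ be the smallest minimizer. Suppose that $k\ge2J_*$ and that $n$ subjects make comparable numbers of visits, $N$ in all. We show that the minimax mean squared error is then $N^{-2\rho_*}+n^{-1}$, up to a power of $\log N$. For smaller $k$ we give upper and lower bounds that need not agree. The terms $j=0$ and $j=1$ are the known exponents for regression and for conditional treatment effects. Later terms take over when $\alpha$ is small enough and $a<s/(2s+1)$, and $J_*$ can be arbitrarily large. The upper bound comes from a truncated form of Cramer's rule. The lower bound holds even with uniform visit times, bounded covariates and Gaussian errors independent of the covariates.

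*Key words and phrases:* Varying-coefficient models; Unequal smoothness; Minimax lower bound; Higher order estimates; Information percolation; Longitudinal data.

## 1 Introduction

In a longitudinal study the effects of different covariates may change over time with very different regularity. Suppose that subject $i$, $i=1,\dots,n$, is seen at times $t_{ij}\in[0,1]$, $j=1,\dots,n_i$, and let $N=\sum_i n_i$. Each visit yields an outcome $Y_{ij}$ and a covariate $X_{ij}=X_i(t_{ij})\in R^{k+1}$, $k\ge1$. Hoover, Rice, Wu and Yang (1996) studied the model

$$Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_i(t_{ij}),\qquad \beta=(\beta_0,\dots,\beta_k)^T, \tag{1.1}$$

under separate Hölder conditions on $\beta$, on $\Sigma(t)=E(X(t)X^T(t))$ and on the design density. If the roughest coefficient has exponent $a$, the bound that their Theorem 1 gives for the modified mean squared error of a kernel estimate is at best of order $N^{-2a/(2a+1)}+\nu$, where

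$$\nu=N^{-2}\sum_i n_i^2.$$

Their Remark 4.3 notes that one bandwidth cannot suit coefficients of unequal smoothness. We ask how much any estimate can gain when the coefficient of interest, $\beta_k$, has smoothness $s$ and the design has smoothness $\alpha$.

For cross-sectional data with a smooth design and twice differentiable nuisance coefficients, Fan and Zhang (1999) showed that a two-step estimate converges as fast as if those coefficients were known. For a mean curve observed repeatedly, Cai and Yuan (2011) found the minimax rate $N^{-2s/(2s+1)}+n^{-1}$ under integrated squared error.

At low smoothness the closest result is that of Kennedy, Balakrishnan, Robins and Wasserman (2024) on conditional treatment effects, which builds on Robins et al. (2008, 2009). With one index variable, their problem corresponds to (1.1) with an intercept, one binary covariate and $n_i=1$. When $a+\alpha<s/(2s+1)$, their exponent for the absolute error is $2/\{2+1/s+1/(a+\alpha)\}$; it is attained under conditions on the design density. Hou and Li (2026) examine the role of that density. For the related problem of variance estimation under a rough design, Aronow and Lopatto (2026) obtain an exponent governed by two spatial scales. In these problems a single rough regression function has to be eliminated.

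Several rough coefficients lead to a different answer. Write $b=a+\alpha$, $\gamma=(1-\alpha/a)_+$ and, with $0^0=1$,

$$\rho(j)=\frac{j+1}{2+1/s+b^{-1}\sum_{i=0}^{j-1}\gamma^i},\qquad \rho_k=\min_{0\le j\le k}\rho(j),\qquad \rho_*=\min_{j\ge0}\rho(j). \tag{1.2}$$

The last minimum is attained because $\gamma<1$. Let $J_*$ be its smallest minimizer. We construct an estimate whose risk is $N^{-2\rho_k}+\nu$ up to logarithms. We also show that no estimate has maximum risk of smaller order than $N^{-2\rho_{\lfloor k/2\rfloor}}+n^{-1}$. The exponents agree once $k\ge2J_*$.

The exponent of Kennedy et al. is $\rho(1)$. For $k\geq4$ it is unattainable when $(2+1/s)b<1-2\alpha/a$. In that range $\rho_*$ is no longer a function of $s$ and the sum $a+\alpha$ alone. It is determined by $J_*$ time scales $\ell,\ell^{\gamma},\ell^{\gamma^2},\dots$, all shorter than the typical gap between observations.

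Section 2 defines the estimate and Section 3 the least favorable example. Section 4 states the risk bounds, Section 5 discusses their limitations, and Section 6 contains the proofs.

## 2 Estimation by Truncated Determinants

### 2.1 Preliminary

Let $f$ be the design density. Put $G=f\Sigma$ and $v(t)=f(t)E(X(t)Y(t))$, so that $v=G\beta$. By Cramer's rule, $\beta_k\det G$ is the determinant of $G$ with its last column replaced by $v$. Determinants are linear in each row, so independent unbiased estimates of the rows give unbiased estimates of determinants.

Split the subjects into groups $g=0,\dots,k$, where group $g$ has $N_g\ge N/(2k+2)$ observations. Filling the groups one after another achieves this when $\max_i n_i\le N/(2k+2)$. Otherwise $\nu$ is bounded away from zero, and we take the estimate to be $0$.

Let $K_l(t,u)=2^l$ if $t$ and $u$ lie in the same dyadic interval of length $2^{-l}$, and let $K_l(t,u)=0$ otherwise. Let $P_l$ be the averaging operator with kernel $K_l$. Then

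$$N_g^{-1}\sum_{i\in\text{group }g}\ \sum_{j=1}^{n_i}K_l(t,t_{ij})\,X_{ijg}\,(X_{ij}^T,Y_{ij}) \tag{2.1}$$

is unbiased for row $g$ of $P_l(G,v)(t)$.

### 2.2 The Estimate

Let $B=\lceil\log_2N\rceil$, and let $L\ge B$ be an integer. Put $\Delta_B=P_B$, and $\Delta_l=P_l-P_{l-1}$ for $l>B$. A *profile* is a vector $\mathbf l=(l_0,\dots,l_k)$ of integers $l_g\ge B$. We write $|\mathbf l|$ for the sum of those entries that exceed $B$.

Let $\mathcal A$ be the set of profiles whose entries are at most $L$ and whose entries exceeding $B$ can be listed as $y_1,y_2,\dots$ so that

$$y_i+(1-\gamma)(y_1+\cdots+y_{i-1})\le(2-\gamma)L\quad\text{for every } i. \tag{2.2}$$

Lowering an entry of a profile in $\mathcal A$ gives another profile in $\mathcal A$. For a function $w=(w_0,\dots,w_k)^T$ define

$$\mathcal D[w]=\sum_{\mathbf l\in\mathcal A}\det\big(\Delta_{l_g}G_{g0},\ \dots,\ \Delta_{l_g}G_{g,k-1},\ \Delta_{l_g}w_g\big)_{g=0,\dots,k}. \tag{2.3}$$

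Let $e_k$ be the last coordinate vector. Substituting (2.1) into (2.3) gives unbiased estimates $\hat D(t)$ of $\mathcal D[Ge_k](t)$ and $\hat S(t)$ of $\mathcal D[v](t)$.

To estimate $\beta_k(t_0)$, take a closed dyadic interval $I\ni t_0$ of length $h\geq 2^{-B}$. Let $\bar t$ be the midpoint of the dyadic interval of length $2^{-B}$ that contains $t$. Set $\Pi(t)=(1,x,\dots,x^{\lceil s\rceil-1})^T$ with $x=(\bar t-t_0)/h$, and

$$\hat H=h^{-1}\int_I\Pi\,\Pi^T\hat D\,dt,\qquad \hat U=h^{-1}\int_I\Pi\,\hat S\,dt. \tag{2.4}$$

The estimate $\tilde\beta_k(t_0)$ is the first entry of $\hat H^{-1}\hat U$, truncated to $[-M,M]$, where $M$ is the constant of Section 4.1. It is $0$ if $\hat H$ is singular.

### 2.3 Selection of Smoothing Parameters

Take

$$r=N^{-\rho_k},\qquad h/2<r^{1/s}\le h,\qquad L=\max\{B,\lceil(\rho_k/b)\log_2N\rceil\}. \tag{2.5}$$

We allow $s=\infty$, meaning that $\beta_k$ is constant. In that case $1/s=0$, $h=1$ and $\Pi=1$.

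**Remark 2.1.** Haar expansions were used for nonquadratic functionals by Kerkyacharian and Picard (1996). The idea of discarding combinations of resolutions from a higher order estimate is taken from Robins et al. (2008, 2017). Here the truncation must also preserve the cancellation that removes the nuisance coefficients from the determinant. Rule (2.2) is designed for that purpose; see Lemma 1. ♠

## 3 A Least Favorable Example

The example hides the sign of $\beta_k$ at one end of a chain of rotating vectors. An observation carries information on only one link of the chain.

Let $J=\min(J_*,\lfloor k/2\rfloor)$, and suppose that $J\ge1$. For this example put

$$r=N^{-\rho(J)},\quad h=r^{1/s},\quad x_j=\gamma^{j-1}\rho(J)/b,\quad \ell_j=2^{-\lceil x_j\log_2N\rceil},\quad j=1,\dots,J.$$

For a small constant $\tau>0$ define

$$\delta_1=\tau\ell_1^\alpha,\qquad \delta_j=\tau\ell_{j-1}^\alpha\ \ (j\ge2),\qquad \kappa_J=\tau\ell_J^a,\qquad \kappa_{j-1}=\delta_j\kappa_j. \tag{3.1}$$

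Let $\psi_0(x)=\min\{1,x_+\}$. Let $\psi_1$ be the trapezoid that equals $1$ on $[0,1]$ and $0$ outside $(-1,2)$. Take fair bits $\omega_{jc}\in\{0,1\}$, variables $V_{jmc}$ with density $\cos^2(\pi x/2)$ on $[-1,1]$, and a fair sign $\zeta_0$, all independent. Define the random angles

$$\phi_j(t)=\pi\sum_{c\ge-1}\omega_{jc}\,\psi_0(t/\ell_j-c)+\sum_{m\ge0}2^{-mb}\sum_{c\in\mathbb Z}V_{jmc}\,\psi_1(2^mt/\ell_j-c). \tag{3.2}$$

Choose $J$ disjoint pairs among the nuisance coordinates $0,\dots,k-1$. In the plane of the $j$th pair let $u_j=(\cos\phi_j,\sin\phi_j)$ and $u_j^\perp=(-\sin\phi_j,\cos\phi_j)$. Let $u_0=\zeta_0e_k$.

Fix an infinitely differentiable $\chi_0$ supported in $[-1,1]$, with $0\le\chi_0\le\chi_0(0)=1$. Put $\chi(t)=\chi_0((t-t_0)/h)$, or $\chi\equiv1$ if $s=\infty$. Write $\delta_1(t)=\delta_1\chi(t)$, and $\delta_j(t)=\delta_j$ for $j\ge2$. The coefficient vector is

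$$\beta(t)=\kappa_0\chi(t)u_0+\sum_{j=1}^J\kappa_ju_j(t). \tag{3.3}$$

Visit times are uniform and errors are $N(0,1)$. At a visit, draw a *type* uniformly from $\{1,\dots,J+1\}$ and two fair signs $\xi,\xi'$. Set

$$\frac{X(t)}{\sqrt{J+1}}=\begin{cases}\xi\{u_{j-1}(t)-\delta_j(t)u_j(t)\}+\xi'u_j^\perp(t)&\text{for type } j\le J,\\ \xi\,u_J(t)&\text{for type } J+1.\end{cases} \tag{3.4}$$

The $k-2J$ unused coordinates of $X$ are filled with further fair signs. To obtain measurable processes, hold the type, the signs and the error constant on consecutive intervals of length $N^{-3}$. Draw them independently of one another for every interval and every subject.

By (3.1), $X^T\beta=0$ for types $1,\dots,J$, while $X^T\beta=\sqrt{J+1}\,\kappa_J\xi$ for type $J+1$.

**Remark 3.1.** The first sum in (3.2) randomizes the sign of $u_j$ over distances of order $\ell_j$. The second blurs its direction, so that the tilt $\delta_j$ in (3.4) is hard to detect. Information on $\zeta_0$ requires $J+1$ observations, one of each type, at successive distances of order $\ell_1,\dots,\ell_J$. There are about $Nh\prod_j(N\ell_j)$ such chains near $t_0$, and each has strength $\delta_1\cdots\delta_J\kappa_J=\kappa_0$. Setting $\kappa_0^2Nh\prod_j(N\ell_j)=1$ gives the exponent $\rho(J)$. Section 6 makes this precise. ♠

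## 4 Minimax Risks

### 4.1 Assumptions and Mean Squared Errors

Fix $a,\alpha\in(0,1]$, $s\in(0,\infty]$, $t_0\in[0,1]$ and $M\ge(k+2)^2$. Let $\mathcal H(s)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, the last being Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. Let $\mathcal H(\infty)$ consist of the constants in $[-M,M]$. The following are uniform versions of the conditions of Hoover et al. (1996), with a separate exponent for $\beta_k$.

**A1.** *The pairs $(X_i,\epsilon_i)$ are i.i.d. jointly measurable processes, and $X_i$ is independent of $\epsilon_i$. For all $t$ and $l$, $E\epsilon(t)=0$, $E\epsilon^2(t)\le M$ and $EX_l^4(t)\le M$.*

**A2.** *The entries of $\Sigma$ belong to $\mathcal H(\alpha)$, and the eigenvalues of $\Sigma(t)$ are at least $1/M$.*

**A3.** *$\beta_0,\dots,\beta_{k-1}\in\mathcal H(a)$ and $\beta_k\in\mathcal H(s)$.*

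**A4.** *The $t_{ij}$ are i.i.d. and independent of the processes. Their density satisfies $f\in\mathcal H(\alpha)$ and $f\ge1/M$.*

The $n_i\geq1$ are arbitrary nonrandom integers. Define

$$\mathcal R=\inf_T\ \sup\ E\{T-\beta_k(t_0)\}^2,$$

where the infimum is over all estimates and the supremum is over all models satisfying A1–A4. Positive constants $c$ and $C$ depend only on $(k,a,\alpha,s,M)$ unless stated otherwise.

### 4.2 Risk Bounds

The main results are two theorems and two corollaries.

**THEOREM 1.** *Under A1–A4, for $N\ge2$, the estimate of Section 2 satisfies*

$$E\{\tilde\beta_k(t_0)-\beta_k(t_0)\}^2\le C(\log N)^{2k+4}\big(N^{-2\rho_k}+\nu\big). \tag{4.1}$$

*The logarithmic factor can be omitted if $(2+1/s)b\ge1$.* □

**THEOREM 2.** *For all $n_1,\dots,n_n$,*

$$\mathcal R\ge c\big(N^{-2\rho_{\lfloor k/2\rfloor}}+n^{-1}\big). \tag{4.2}$$

*This remains true if the supremum is restricted to uniform visit times, bounded covariates and Gaussian errors of variance one.* □

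**COROLLARY 1.** *Suppose that $k\ge2J_*$ and $N\geq2$. Suppose also that $\sum_in_i^2\le\lambda N$ or $\max_in_i\le\lambda N/n$. Then, with $C$ depending also on $\lambda$,*

$$c\le\frac{\mathcal R}{N^{-2\rho_*}+n^{-1}}\le C(\log N)^{2k+4}.\quad\square$$

**COROLLARY 2.** *The exponent has the following regimes.*

*(i) If $(2+1/s)b\ge1$, then $J_*=0$.*

*(ii) If $1-2\alpha/a\le(2+1/s)b<1$, then $J_*=1$. Thus (4.1) holds with exponent $\rho(1)$ for every $k$.*

*(iii) If $(2+1/s)b<1-2\alpha/a$, then $J_*\ge2$ and $\rho(2)<\rho(1)$. Moreover, $\mathcal R\ge cN^{-2\rho(2)}$ for every $k\ge4$.*

*(iv) If $a$ and $s$ are fixed with $(2+1/s)a<1$, then $J_*\to\infty$ and $\rho_*\to a$ as $\alpha\downarrow0$.* □

**Remark 4.1.** In the following table $s=2$ and $a+\alpha=0.12$ throughout. The last column is the exponent of the kernel bound quoted in Section 1.

| $(a,\alpha)$ | $J_*$ | $2\rho_*$ | $2\rho(1)$ | $2a/(2a+1)$ |
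|---|---|---|---|---|
| (0.06, 0.06) | 1 | 0.369 | 0.369 | 0.107 |
| (0.10, 0.02) | 2 | 0.343 | 0.369 | 0.167 |
| (0.11, 0.01) | 3 | 0.316 | 0.369 | 0.180 |
| (0.119, 0.001) | 12 | 0.265 | 0.369 | 0.192 |

In each case the kernel bound can be improved by a power of $N$. For $k\ge2J_*$, the third column is the limit of that improvement. ♠

**Remark 4.2.** If $n_i=m$ for all $i$ and $k\ge2J_*$, the two terms in Corollary 1 balance at $m=n^{1/(2\rho_*)-1}$. This is the familiar boundary $m=n^{1/(2s)}$ between sparse and dense sampling only in regime (i). In the other regimes more visits are needed. ♠

## 5 Discussion

### 5.1 Few Nuisance Coefficients

When $k<2J_*$, the exponents $\rho_k$ and $\rho_{\lfloor k/2\rfloor}$ differ, and we have not determined the minimax exponent. The factor two arises because a continuous unit vector needs a plane in which to reverse its sign. We also do not know whether the logarithm in (4.1) is necessary.

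### 5.2 Restrictions on the Covariates

A1–A4 allow an intercept but do not require one. If $X_0\equiv1$ is required, set one unused coordinate of the example equal to $1$. The other coordinates have mean zero, so $\Sigma$ is unchanged, and (4.2) holds with $\lfloor(k-1)/2\rfloor$ in place of $\lfloor k/2\rfloor$.

The covariates in Section 3 are essentially redrawn at every visit. Assumptions on their sample paths may permit faster rates. For instance, with time-independent covariates and a Lipschitz density one can take $\alpha=1$, which falls in regime (i).

### 5.3 Data-Driven Smoothing Parameters

The estimate uses $a$, $\alpha$, $s$ and $M$. We have not studied adaptation to these quantities, by cross-validation or otherwise.

## 6 Proofs

Let $F_j(\rho)=(2+1/s)\rho+\sum_{i<j}(\gamma^i\rho/b-1)$. This function is increasing and equals $1$ at $\rho(j)$. Its summands do not increase with $i$, so taking the maximum over $j\le k$ gives

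$$(2+1/s)\rho_k+\sum_{i=0}^{k-1}(\gamma^i\rho_k/b-1)_+=1. \tag{6.1}$$

In particular $\rho_k/b<2$, and hence $L\le2B$. Write $\Lambda=L-B+1\le C\log N$. We begin with three lemmas.

**LEMMA 1.** *Let $\beta^\circ=(\beta_0,\dots,\beta_{k-1},0)^T$. Under A2–A4, $\|\mathcal D[G\beta^\circ]\|_\infty\le C\Lambda^{k+2}2^{-bL}$.* □

PROOF: For a profile $\mathbf p$, let $C_g(\mathbf p)$ be the cofactor of the last entry of row $g$ in the corresponding determinant of (2.3). Let $\lambda_g(\mathbf p)$ be the largest level that, substituted for $p_g$, gives a profile in $\mathcal A$. If there is none, put $\lambda_g(\mathbf p)=-\infty$ and $P_{-\infty}=0$. Neither $C_g$ nor $\lambda_g$ depends on $p_g$.

Expand (2.3) along the last column. Because $\mathcal A$ is closed under lowering entries, the sum over $l_g$ telescopes to $P_{\lambda_g}$. Let $G_g$ be row $g$ of $G$, and insert the absolutely and uniformly convergent series $G_g=\sum_p\Delta_pG_g$ and $\beta^\circ=\sum_m\Delta_m\beta^\circ$. This gives

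$$\mathcal D[G\beta^\circ]=\sum_{\mathbf p}\sum_{m\ge B}T(\mathbf p,m),\qquad T(\mathbf p,m)=\sum_gC_g(\mathbf p)\,P_{\lambda_g(\mathbf p)}\pi_g,$$

where $\pi_g=(\Delta_{p_g}G_g)(\Delta_m\beta^\circ)$ and $\mathbf p$ ranges over all profiles. We use four facts.

(a) $\sum_gC_g(\mathbf p)\pi_g=0$. This sum is a determinant whose last column is a linear combination of the others.

(b) $P_\lambda\pi_g=\pi_g$ if $\lambda\ge\max(p_g,m)$.

(c) $P_\lambda\pi_g=0$ if $p_g\ne m$ and $\lambda<\max(p_g,m)$. In this case $\pi_g$ is a martingale difference at level $\max(p_g,m)$.

(d) $|T(\mathbf p,m)|\le C2^{-am-\alpha|\mathbf p|}$ for $m>B$, by the Hölder conditions.

If $m>L$, then by (c) only profiles with an entry equal to $m$ contribute. By (d), their total is at most $C\sum_{m>L}2^{-bm}\le C2^{-bL}$.

If $m\le L$ and some $p_g>L$, then term $g$ vanishes by (c), and $\lambda_{g'}=-\infty$ for all $g'\ne g$. So $T(\mathbf p,m)=0$.

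At most $\Lambda^{k+2}$ pairs $(\mathbf p,m)$ remain. Those with $m>B$ and $am+\alpha|\mathbf p|>bL$ contribute at most $C2^{-bL}$ each. We show that all the others vanish. For these we claim that, for every $g$,

$$\lambda_g(\mathbf p)=-\infty\quad\text{or}\quad\lambda_g(\mathbf p)\ge m. \tag{6.2}$$

This is clear if $m=B$. Otherwise $am+\alpha|\mathbf p|\le bL$, which implies

$$m+(1-\gamma)|\mathbf p|\le(2-\gamma)L.$$

For $\alpha\le a$ this follows on dividing by $a$. For $\alpha>a$ it follows from $\alpha(m+|\mathbf p|)\le bL+(\alpha-a)m\le2\alpha L$. Hence $m$ can be appended to any admissible list (2.2) of the entries other than $p_g$. This proves (6.2).

If $\mathbf p\in\mathcal A$, then $\lambda_g\ge\max(p_g,m)$ for all $g$, and $T=0$ by (a) and (b). If $\mathbf p\notin\mathcal A$, then each $g$ has either $\lambda_g=-\infty$ or $m\le\lambda_g<p_g$, and $T=0$ by (c). □

**LEMMA 2.** *For $\mathbf l\in\mathcal A$, put $\Phi(\mathbf l)=\sum_g(l_g-B)-\max_g(l_g-B)$. With the choices (2.5), $2^{\Phi(\mathbf l)}\le CNhr^2$.* □

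PROOF: By (2.5) and (6.1), it is enough to show that

$$\Phi(\mathbf l)\le\sum_{i=0}^{k-1}(\gamma^iL-B)_+. \tag{6.3}$$

Let $y_1,\dots,y_j$, $j\le k+1$, be a list as in (2.2). If $j\le1$, then $\Phi=0$. Otherwise let $y=\max_iy_i$ and $S_i=y_1+\cdots+y_i$. We have $S_2\le2y$ and $S_{i+1}\le\gamma S_i+(2-\gamma)L$. By induction,

$$S_j\le L\Big(1+\sum_{i=0}^{j-2}\gamma^i\Big)-2\gamma^{j-2}(L-y).$$

Therefore

$$\Phi=S_j-y-(j-1)B\le\sum_{i=0}^{j-2}(\gamma^iL-B)+(1-2\gamma^{j-2})(L-y).$$

If $\gamma^{j-2}\ge1/2$, this gives (6.3). Otherwise use $L-y\le L-B$. The last summand and the final term then add up to at most $(1-\gamma^{j-2})(L-2B)\le0$, and (6.3) follows again. □

The next lemma is a version of the information percolation bounds of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). We include a proof. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**LEMMA 3.** *A finite multigraph has distinguished vertices $0$ and $*$. Its vertices carry independent fair signs $\zeta_v$, except that $\zeta_*=1$. Given the signs, the edges carry independent observations $Z_e$. The law of $Z_e$ is $P_e^+$ or $P_e^-$ according to the product $\sigma_e$ of the signs at its ends. Open the edges independently with probabilities $p_e=\min\{1,H^2(P_e^+,P_e^-)\}$. Then*

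$$E\big[\{E(\zeta_0\mid Z)\}^2\big]\le P(\text{an open path joins } 0 \text{ and } *).\quad\square$$

PROOF: Fix $e$, and let $\mathcal O$ denote the other observations. Write $E(\zeta_0\mid\mathcal O,\sigma_e)=A_0+A_1\sigma_e$, where $A_0$ and $A_1$ are functions of $\mathcal O$. The left side equals

$$E\big[\{E(\zeta_0\mid\mathcal O)\}^2\big]+E\big[A_1^2\,\mathrm{Var}\{E(\sigma_e\mid\mathcal O,Z_e)\mid\mathcal O\}\big].$$

Let $q=P(\sigma_e=1\mid\mathcal O)$, and let $f_\pm$ be densities of $P_e^\pm$. The conditional variance above equals $\mathrm{Var}(\sigma_e\mid\mathcal O)$ times

$$\int\frac{q(1-q)(f_+-f_-)^2}{qf_++(1-q)f_-}.$$

This factor is at most $1$. It is also at most $H^2(P_e^+,P_e^-)$, since the Cauchy–Schwarz inequality gives $q(1-q)(\sqrt{f_+}+\sqrt{f_-})^2\le qf_++(1-q)f_-$.

For an observation that reveals $\sigma_e$ with probability $p_e$ and is blank otherwise, the factor is exactly $p_e$. Replacing the $Z_e$ by such observations, one at a time, therefore cannot decrease the left side. After all replacements, suppose that the open component of $0$ does not contain $*$. Reversing the signs on that component leaves the observations unchanged, so the conditional mean of $\zeta_0$ is zero. □

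PROOF OF THEOREM 1: The error is at most $2M$. We may therefore assume that $N$ is large and that the groups of Section 2.1 exist.

*Variance.* Expand the determinants and the differences $\Delta_l$. Each entry of $\hat H$ or $\hat U$ becomes a sum of at most $C\Lambda^{k+1}$ terms

$$W=h^{-1}\int_Iw(t)\prod_{g=0}^k\hat z_g(t)\,dt,\qquad \hat z_g(t)=N_g^{-1}\sum_{i\in\text{group }g}\sum_jK_{l_g}(t,t_{ij})\,z_{gi}(t_{ij}).$$

Here $|w|\le1$, $\mathbf l\in\mathcal A$, and $z_{gi}$ is a product of two covariates or of a covariate and the outcome. By A1 and A3, $Ez_{gi}^2(t)\le C$. Hence $|E\hat z_g(t)|\le C$. Treating equal and distinct visits of a subject separately gives

$$|\mathrm{Cov}\{\hat z_g(t),\hat z_g(t')\}|\le C\{N^{-1}K_{l_g}(t,t')+\nu\}.$$

The groups are independent and $\nu\le1$. So, with $S$ ranging over the nonempty subsets of $\{0,\dots,k\}$,

$$\mathrm{Var}\,W\le C\nu+Ch^{-2}\sum_S\int_I\int_I\prod_{g\in S}N^{-1}K_{l_g}(t,t')\,dt\,dt'\le C\nu+C\,\frac{2^{\Phi(\mathbf l)}}{Nh}.$$

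By Lemma 2, each entry of $\hat H$ and $\hat U$ has variance at most $C\Lambda^{2k+2}(\nu+r^2)$.

*Bias.* Let $\vartheta$ be the vector of Taylor coefficients $h^i\beta_k^{(i)}(t_0)/i!$, and let $p=\Pi^T\vartheta$. The vector $\vartheta$ is bounded. On $I$,

$$|\beta_k-p|\le C(h^s+N^{-\min(s,1)})\le Cr$$

for finite $s$, and $\beta_k=p$ for $s=\infty$. The function $p$ is constant on dyadic intervals of length $2^{-B}$, so multiplication by $p$ commutes with every $\Delta_l$. Thus, on $I$,

$$E(\hat S-p\hat D)=\mathcal D[G\beta^\circ]+\mathcal D[Ge_k(\beta_k-p)].$$

By Lemma 1 the first term is bounded by $C\Lambda^{k+2}r$. The second is bounded by $C\Lambda^{k+1}r$. Together with the variance bound, this gives

$$E\|\hat U-\hat H\vartheta\|^2+E\|\hat H-E\hat H\|^2\le C\Lambda^{2k+4}(r^2+\nu). \tag{6.4}$$

*Inversion.* The profile $(B,\dots,B)$ contributes $\det P_BG\ge M^{-2k-2}$ to $E\hat D$. The other profiles together contribute $O(N^{-\alpha})$. Since $Nh\to\infty$, the smallest eigenvalue of $E\hat H$ is at least some $c_1>0$ for large $N$.

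When $\|\hat H-E\hat H\|\le c_1/2$, the error of the estimate is at most $(2/c_1)\|\hat U-\hat H\vartheta\|$. Otherwise it is at most $2M$. Chebyshev's inequality and (6.4) now give (4.1). If $(2+1/s)b\ge1$, then $\rho_k\le\rho(0)\le b$, so $\Lambda=1$. □

PROOF OF THEOREM 2: First take all covariates to be independent fair signs and $\beta^\circ=0$. With covariates and $N(0,1)$ errors that are constant in time, the two-point method applied to $\beta_k\equiv\pm cn^{-1/2}$ gives $\mathcal R\ge cn^{-1}$. This also settles the case of bounded $N$, so assume that $N$ is large.

When covariates and errors are redrawn on intervals of length $N^{-3}$, two visits share an interval with probability at most $1/N$. We may therefore treat the $N$ observations as independent given the parameters, at a cost of $1/N$ in any error probability. The two-point method applied to $\beta_k=\pm ch^s\chi$, with $h=N^{-1/(2s+1)}$, then gives $\mathcal R\ge cN^{-2\rho(0)}$. For $s=\infty$ this bound already follows from $n\le N$.

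It remains to consider $J\ge1$. We use the example and notation of Section 3, noting that $\rho(J)=\rho_{\lfloor k/2\rfloor}$ by the proof of Corollary 2 below. That proof also gives $\rho(J)<\rho(J-1)$. Hence $F_{J-1}(\rho(J))<1=F_J(\rho(J))$, and it follows that

$$x_1\ge\cdots\ge x_J>1,\qquad b<\rho(J)<\tfrac12,\qquad \ell_J<N^{-1}\le h,\qquad r^2Nh\prod_{j=1}^J(N\ell_j)\le1. \tag{6.5}$$

Constants below do not depend on $\tau$.

*Step 1: Every realization satisfies A1–A4.* For $0\le x\le1$ we have $\sum_m2^{-mb}\min(1,2^mx)\le Cx^b$. Therefore

$$|u_j(t)-u_j(t')|\le C\min\{1,(|t-t'|/\ell_j)^b\}.$$

The same bound holds with $a$ or $\alpha$ in place of $b$.

If $J\ge2$, then $\gamma>0$ and $\ell_j^a\asymp\ell_{j-1}^{a-\alpha}$. So for every $J\geq 1$, (3.1) gives $\kappa_j\le C\tau\ell_j^a$ for $j\ge1$, and $\kappa_0\asymp\tau^{J+1}r$. This proves A3 for small $\tau$. Averaging (3.4) over the type and the signs gives

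$$\Sigma(t)=\mathrm{Id}+\sum_{j=1}^J\big\{\delta_j^2(t)\,u_ju_j^T-\delta_j(t)(u_{j-1}u_j^T+u_ju_{j-1}^T)\big\}.$$

By (3.1) and $\ell_1\le h$, the sum has supremum norm and $\alpha$-Hölder constant at most $C\tau$. This proves A2. Finally $X_l^4\le4(J+1)^2\le M$, so A1 holds, and A4 is immediate.

*Step 2: Reduction to a graph.* From now on index the observations by $i=1,\dots,N$, with times $t_i$. Call a cell $[c\ell_j,(c+1)\ell_j)$ *occupied* if it contains some $t_i$. A maximal sequence of adjacent occupied cells is a *run of level $j$*. The $\ell_j$ are powers of two, so each run of level $j<J$ lies in exactly one run of level $j+1$.

Only observations of types $j$ and $j+1$ depend on $\phi_j$. For an observation $i$ of type $j\le J$, let $d_i$ be the distance from $t_i$ to the nearest other observation of type $j$ or $j+1$, with $d_i=\infty$ if there is none. Let $m$ be the least nonnegative integer with $2^{1-m}\ell_j<d_i$, and let $c=\lfloor2^mt_i/\ell_j\rfloor$. We call $V_{jmc}$ the *private variable* of $i$. It affects no other observation, and it enters $\phi_j(t_i)$ with coefficient $w_i=2^{-mb}$, where

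$$w_i^{-2}\le\max\{1,(4\ell_j/d_i)^{2b}\}. \tag{6.6}$$

Give the statistician the following side information $\mathcal G$:

- the times, the types and the unused coordinates;
- the bits $\omega_{jc}$ of the occupied cells;
- all the $V_{jmc}$ that are not private.

On a run of level $j$, the hidden bits affect $u_j$ only through a common sign, determined by the parity of the hidden bits to the left of the run. An unoccupied cell precedes every run, because the cell $c=-1$ is unoccupied. So, given $\mathcal G$, these signs and $\zeta_0$ are independent and fair.

Form a multigraph whose vertices are the runs, a vertex $0$ at level $0$, and a vertex $*$ at level $J+1$. An observation $i$ of type $j$ is an edge between levels $j-1$ and $j$, attached at levels $1,\dots,J$ to the run containing $t_i$. Given $\mathcal G$ and the signs, the observations are independent.

*Step 3: Information on an edge.* Let $i$ have type $j\le J$, and let $\zeta'$ and $\zeta$ be the signs at its lower and upper ends. Then $u_{j-1}(t_i)=\zeta'\bar u$, where $\bar u$ is determined by $\mathcal G$. Also $u_j(t_i)=\zeta\tilde u$, where the angle of $\tilde u$ is a known quantity plus $w_i$ times the private variable.

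The outcome is independent noise. After $\zeta'$ is absorbed into $\xi$ and $\zeta$ into $\xi'$, the right side of (3.4) becomes

$$\xi\bar u-\sigma\xi\,\delta_j(t_i)\,\tilde u+\xi'\tilde u^\perp,\qquad\sigma=\zeta\zeta'.$$

Its law depends on the signs only through $\sigma$. For fixed $\xi$ and $\xi'$, changing $\sigma$ rotates the component in the $j$th plane by $\pm2\arctan\delta_j(t_i)$. This has the same effect as shifting the private variable by that angle divided by $w_i$.

The square root of the density of that variable has a derivative of squared $L^2$ norm $\pi^2/4$. A shift by $x$ therefore gives $H^2\le\pi^2x^2/4$. By convexity of $H^2$ and data processing, the probability in Lemma 3 satisfies

$$p_i\le\pi^2\delta_j^2(t_i)\,w_i^{-2}. \tag{6.7}$$

For type $J+1$, the same substitution gives $X=\sqrt{J+1}\,\xi\bar u$ and $Y=\sqrt{J+1}\,\kappa_J\sigma\xi+\epsilon$. Hence $p_i\le(J+1)\kappa_J^2$.

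*Step 4: Counting paths.* Every run below level $J$ has a unique parent. A self-avoiding path from $0$ to $*$ therefore consists of observations $i_1,\dots,i_{J+1}$ of types $1,\dots,J+1$, with $i_j$ and $i_{j+1}$ in a common run of level $j$.

Put $\eta=(x_J-1)/2$ and $Q=\lceil2/\eta\rceil$. Let $\mathcal E$ be the event that no interval of length $N^{-1-\eta}$ contains more than $Q$ times. Then $P(\mathcal E^c)\le N^{1-\eta Q}\le1/N$. For large $N$ we have $2(Q+4)\ell_J\le N^{-1-\eta}$, so on $\mathcal E$ every run has at most $Q$ cells. By (6.7), an edge of type 1 can be open only within distance $h$ of $t_0$. On $\mathcal E$, an open path thus satisfies

$$|t_{i_j}-t_{i_{j+1}}|\le Q\ell_j\quad(j\le J),\qquad |t_{i_{J+1}}-t_0|\le2h.$$

Fix $i_1,\dots,i_{J+1}$, condition on the types, and integrate first over $t_{i_1}$. The event $\mathcal E$ implies the same event for the sample without $i_1$. On the latter event, at most $Q$ of the remaining times lie within $(Q+4)\ell_1$ of $t_{i_2}$. By (6.6) and $2b<1$,

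$$\int_{|t_{i_1}-t_{i_2}|\le Q\ell_1}w_{i_1}^{-2}\,dt_{i_1}\le2Q\ell_1+Q\int_{|x|\le4\ell_1}(4\ell_1/|x|)^{2b}\,dx\le C\ell_1.$$

The factor $w_{i_j}$ does not depend on observations of type below $j$. We can therefore integrate in the same way over $t_{i_2},\dots,t_{i_J}$ in turn, and finally over $t_{i_{J+1}}$. Summing over at most $N^{J+1}$ choices of indices and using (6.5),

$$P(\text{an open path joins }0\text{ and }*)\le\frac1N+CN^{J+1}h\,\kappa_J^2\prod_{j=1}^J\delta_j^2\ell_j=\frac1N+C\kappa_0^2Nh\prod_{j=1}^J(N\ell_j)\le\frac1N+C\tau^{2J+2}.$$

Fix $\tau$ so small that this is at most $1/4$ for large $N$.

*Step 5: Conclusion.* Apply Lemma 3 given $\mathcal G$, and then the Cauchy–Schwarz inequality. This gives $E|E(\zeta_0\mid\text{data},\mathcal G)|\le1/2$. Every guess of $\zeta_0$ in the original experiment is therefore wrong with probability at least $1/4-1/N$. Since $\beta_k(t_0)=\zeta_0\kappa_0$, an estimate with the wrong sign has error at least $\kappa_0$. Hence $\mathcal R\ge(1/4-1/N)\kappa_0^2\ge cN^{-2\rho(J)}$. □

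PROOF OF COROLLARY 1: If $k\ge2J_*$, then $\rho_k=\rho_{\lfloor k/2\rfloor}=\rho_*$. The first condition on the $n_i$ gives $\nu\le\lambda/N\le\lambda N^{-2\rho_*}$, and the second gives $\nu\le\lambda/n$. Now apply the two theorems. □

PROOF OF COROLLARY 2: We have $F_{j+1}(\rho(j))=\gamma^j\rho(j)/b$. So $\rho(j+1)<\rho(j)$ if and only if $\gamma^j\rho(j)>b$. If $\gamma^j\rho(j)\le b$, then $F_{j'}(\rho(j))\le1$, and hence $\rho(j')\ge\rho(j)$, for all $j'>j$. Thus $J_*$ is the first $j$ with $\gamma^j\rho(j)\le b$, and $\rho(0)>\cdots>\rho(J_*)$.

For $j=0$ this condition reads $(2+1/s)b\ge1$. For $j=1$ it reads $2\gamma-1\le(2+1/s)b$. This gives (i), (ii) and the first assertion of (iii). The risk bound in (iii) is then Theorem 2.

For (iv), as $\alpha\downarrow0$ each $\rho(j)$ tends to $(j+1)/(2+1/s+j/a)$. These limits exceed $a$ and decrease to $a$ as $j\to\infty$. Hence $\limsup\rho_*\le a$, and $J_*$ cannot stay bounded along any sequence $\alpha\downarrow 0$. Once $J_*\ge1$, the inequality $F_{J_*-1}(\rho_*)<F_{J_*}(\rho_*)$ gives $\rho_*>b>a$. Thus $\rho_*\to a$. □
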